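# Equilibria, Contraction, and Controllers for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizable and detectable affine system has an equilibrium and can be made contractive by a regular controller. This paper studies what remains of this theorem for smooth discrete-time systems on $\mathbb R^n$, with unconstrained inputs, whose linearizations along trajectories are uniformly exponentially stabilizable. (i) Every such system has an equilibrium, and its equilibria form a connected manifold. (ii) If the system is also globally Lipschitz and exponentially detectable, each equilibrium can be globally stabilized by a possibly discontinuous finite-window output feedback. (iii) Global uniform contraction can nevertheless be impossible. We construct a globally Lipschitz system with a constant control contraction metric for which no controller, even a dynamic, time-varying or discontinuous one, keeps all initially close state-input trajectories within a common distance. (iv) For globally Lipschitz systems, periodic state feedback always achieves contraction with an overshoot polynomial in the size of the initial states. The required degree can be arbitrarily large.

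## I. Introduction

Affine models are used in control largely because they approximate nonlinear plants. Wieringa, Padoan, Dörfler and Eising [1] recently developed their stability theory in the behavioral setting, extending the linear results of [2]. They show that stabilizability of the linear part forces an equilibrium to exist. They also show that stabilizability and detectability characterize the systems that a regular controller can make contractive. This raises the question of what the linearizations of a nonlinear plant imply about the plant itself.

Without inputs, contraction theory gives the answer: uniform exponential stability of the linearizations along trajectories implies uniform contraction, also called incremental stability [3], [4]. With inputs, the standard certificate is a control contraction metric [5]. It provides a stabilizing gain for the linearizations, and integrating this gain along paths yields a controller that tracks a *given* trajectory. A discrete-time construction of this kind appears in [6]. The gain need not be the Jacobian of a feedback law, so the construction does not control the distance between two arbitrary closed-loop trajectories. Integrability can be imposed, as in [7], but it is not a convex constraint in the design variables [5, Remark 2]. One may hope to circumvent it with a richer class of controllers. We show that in general this is impossible.

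It is known that a particular system can be convergent without being incrementally stable [8]. Topological methods also give obstructions to continuous stabilization [9] and conditions for equilibria on compact manifolds [10]. Our obstruction concerns plants that are already stable for every input, and it applies to all controllers at once. Our existence theorem for equilibria needs neither compactness nor a contraction metric.

*Contributions.* We consider smooth discrete-time systems on $\mathbb R^n$ with inputs in $\mathbb R^m$.

1. We prove that uniform exponential stabilizability of the linearizations along trajectories forces an equilibrium to exist. The equilibria form an $m$-dimensional manifold with the mod $p$ homology of a point for every prime $p$ (Theorem III.2).
2. For globally Lipschitz systems, we show that this condition and exponential detectability are necessary and sufficient for uniform exponential stabilization of all trajectories by regular, possibly discontinuous, controllers (Theorem IV.1).
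3. We derive a degree obstruction to global uniform contraction, and show that it occurs in globally Lipschitz systems with a constant control contraction metric (Theorems V.1 and V.3). Conversely, every globally Lipschitz system satisfying the condition in 1) can be made contractive, with polynomial overshoot, by periodic state feedback (Theorem V.5).

*Notation.* The nonnegative integers are $\mathbb Z_+$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The vector $w_{[s,t]}$ stacks $w(s),\dots,w(t)$. Smooth means $C^\infty$, and $S^{n-1}$ is the unit sphere in $\mathbb R^n$.

## II. Behavioral preliminaries

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^q$. The associated *behavior* is
$$\mathcal B=\{w=(x,u):\ x(t+1)=f(x(t),u(t))\text{ for all }t\in\mathbb Z_+\}.$$
Its *control variables* are $c=(u,y)$, where $y=h(x)$. We use the time axis $\mathbb Z_+$ because a state of a nonlinear system need not have a past. We consider two model classes:

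- $\mathcal S$, the systems for which $f$ and $h$ are smooth;
- $\mathcal S_{\rm Lip}\subset\mathcal S$, those for which they are also globally Lipschitz.

The constant trajectories correspond to the set of *equilibria*
$$\mathcal E=\{(x,u):f(x,u)=x\}.$$
The role of the difference behavior of [1] is taken by the *tangent behaviors*. For $w\in\mathcal B$, the set $T_w\mathcal B$ consists of all $\delta w=(\delta x,\delta u)$ with
$$\delta x(t+1)=\partial_xf(w(t))\,\delta x(t)+\partial_uf(w(t))\,\delta u(t).$$

Each of the following properties requires constants $M\ge1$ and $\rho\in(0,1)$ that are independent of the trajectories and of $t$. We call $\mathcal B$

- *differentially stabilizable* if for all $w\in\mathcal B$ and $\xi\in\mathbb R^n$ there is $\delta w\in T_w\mathcal B$ with $\delta x(0)=\xi$ and $|\delta w(t)|\le M\rho^t|\xi|$;
- *incrementally stabilizable* if for all $w\in\mathcal B$ and $a\in\mathbb R^n$ there is $w'\in\mathcal B$ with $x'(0)=a$ and $|w'(t)-w(t)|\le M\rho^t|a-x(0)|$;
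- *detectable* if $|x'(t)-x(t)|\le M\rho^t|x'(0)-x(0)|$ whenever $w,w'\in\mathcal B$ have the same control variables on $[0,t-1]$.

A strong sufficient condition for differential stabilizability is the existence of a smooth, bounded gain $K$ with
$$\|\partial_xf(x,u)+\partial_uf(x,u)K(x)\|\le\varepsilon<1\quad\text{for all }(x,u).\tag{1}$$
In this case the Euclidean metric is a *constant control contraction metric* with rate $\varepsilon$.

To treat all controllers at once, we define a *closed loop* to be any family $(w_a)_{a\in\mathbb R^n}$ in $\mathcal B$ with $x_a(0)=a$. Every controller that is well posed from all plant states defines a closed loop once its initialization is specified. No continuity, time invariance or finite memory is assumed.

A closed loop is *contractive*, as in [1], if $w_a(t)-w_b(t)\to0$ for all $a,b$. It is *uniformly contractive* if
$$|w_a(t)-w_b(t)|\le\beta(|a-b|,t)$$
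for some $\beta$ of class $\mathcal{KL}$. Its *spread* and *overshoot* are
$$\Delta(\eta)=\sup_{t,\ |a-b|\le\eta}|w_a(t)-w_b(t)|,\qquad
\Gamma(R)=\sup_{\substack{t,\ a\ne b\\ |a|,|b|\le R}}\frac{|w_a(t)-w_b(t)|}{|a-b|}.$$
Uniform contraction implies finite spread. All these notions refer to the given Euclidean coordinates.

**Example II.1.** Identify $\mathbb R^2$ with $\mathbb C$, let $u\in\mathbb R$, and consider
$$x(t+1)=\frac{e^{iu(t)}x(t)^3}{2(1+|x(t)|^2)}.$$
Put $r=|x|$ and take the bounded gain $K(x)\xi=-3\operatorname{Im}(\bar x\xi)/(1+r^2)$. In orthonormal polar frames, the matrix in (1) is diagonal with entries
$$\frac{r^2(3+r^2)}{2(1+r^2)^2}\le\frac9{16},\qquad \frac{3r^2}{2(1+r^2)^2}\le\frac38.$$
Thus (1) holds. Moreover, $|x(t)|$ at least halves at every step, whatever the input. □

We address three problems for a differentially stabilizable system.

1. Does it have an equilibrium?
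2. When can a regular controller, acting on $c$ alone, stabilize it?
3. Does it admit a uniformly contractive closed loop? If not, how large must the overshoot be?

## III. Equilibria of nonlinear behaviors

Stabilizability passes from the tangent behaviors to the system. The argument is the path lifting of [5], with finite input sequences in place of a metric. Proofs are collected in the Appendix.

**Lemma III.1.** For $\mathcal B\in\mathcal S$, the following are equivalent:

(i) $\mathcal B$ is differentially stabilizable;

(ii) $\mathcal B$ is incrementally stabilizable.

For an affine system, stabilizability makes the map $(x,u)\mapsto x-f(x,u)$ surjective, which produces an equilibrium. For a nonlinear system this map can have critical points. Indeed, freezing a pair $(x,u)\notin\mathcal E$ does not give a trajectory, so the hypothesis does not apply to it. Nadler's fixed point theorem [11] would suffice if $x\mapsto f(x,\mathbb R^m)$ were a closed-valued one-step contraction, but the hypothesis does not provide this either. An equilibrium exists nonetheless.

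**Theorem III.2 (Existence of equilibria).** Let $\mathcal B\in\mathcal S$ be differentially stabilizable. Then $\mathcal E$ is a nonempty, connected, properly embedded $m$-dimensional submanifold of $\mathbb R^{n+m}$. For every prime $p$, it has the same homology with coefficients in $\mathbb Z/p$ as a point.

The proof shows that, for large $N$, the $N$-periodic trajectories form a contractible finite-dimensional manifold. The time shift acts on this manifold, and its fixed points are the equilibria. When $N$ is a prime power, a theorem of P. A. Smith determines their homology. Passing from prime periods to fixed points is a classical idea in asymptotic fixed point theory [12].

**Remark III.3.** The purely asymptotic assumptions that suffice in [1] do not suffice here. The system $x(t+1)=\ln(1+e^{x(t)})$ has solutions $x(t)=\ln(t+e^{x(0)})$. Any two of them approach each other and all tangent trajectories tend to zero, but there is no equilibrium.

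## IV. Regular implementability

A regular controller supplies the inputs of the plant without restricting its past. Accordingly, a *regular controller of lag $L\ge1$* is a set
$$\mathcal C=\{c:\ u(t)=\kappa_t(c_{[t-L,t-1]})\text{ for all }t\ge L\},$$
where the maps $\kappa_t$ are arbitrary. It *implements* the behavior
$$\mathcal B\Vert\mathcal C=\{w\in\mathcal B:c\in\mathcal C\}.$$
If $\kappa_t$ does not depend on $t$, then $\mathcal C$ is time-invariant and determined by windows of length $L+1$, like the controllers in [1].

**Theorem IV.1.** For $\mathcal B\in\mathcal S_{\rm Lip}$, the following are equivalent:

(i) $\mathcal B$ is differentially stabilizable and detectable;

(ii) there are $L\ge 1$, $C\ge1$ and $\lambda\in(0,1)$ such that each $\bar w\in\mathcal B$ admits a regular controller $\mathcal C$ of lag $L$ with
$$|w(t)-\bar w(t)|\le C\lambda^t\,|(w-\bar w)_{[0,L-1]}|\quad\text{for all }w\in\mathcal B\Vert\mathcal C,\ t\in\mathbb Z_+.$$

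Moreover, if (i) holds, then $\mathcal B$ contains a constant trajectory, and for every constant $\bar w\in\mathcal B$ the controller can be chosen time-invariant.

In the terminology of [1], condition (i) yields a regularly implementable, offset stable reference whose equilibrium can be placed anywhere in $\mathcal E$. The controller follows the familiar certainty equivalence design (cf. [13], and [14] for a separation result based on contraction metrics). By Theorem III.2, the existence of its target need not be assumed.

**Remark IV.2.** Detectability cannot be checked on the tangent behaviors. For $x(t+1)=x(t)+u(t)$ and $y=(\cos x,\sin x)$, all linearizations are observable, but the states $x$ and $x+2\pi$ are indistinguishable.

## V. Existence of uniformly contractive closed loops

For affine systems, exponential convergence to one trajectory implies uniform contraction. For nonlinear systems, the first property may be achievable when the second is not.

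### A. A degree obstruction

**Theorem V.1.** Let $\mathcal B\in\mathcal S$ with $n\ge2$. Suppose that, for some $\alpha\in(0,1)$ and $r_0>0$,
$$|f(x,u)|\ge\alpha|x|\quad\text{for all }|x|\ge r_0\text{ and all }u.\tag{2}$$
Let $d$ be the degree of the map $\theta\mapsto f(r_0\theta,0)/|f(r_0\theta,0)|$ on $S^{n-1}$, and suppose that
$$\mu:=\alpha|d|^{1/(n-1)}>1.$$
Then:

(i) every closed loop satisfies $\Gamma(R)\ge\mu^{-1}(R/r_0)^{\ln\mu/\ln(1/\alpha)}$ for all $R\ge r_0$;

(ii) no closed loop is uniformly contractive;

(iii) if $f$ is globally Lipschitz, every closed loop has $\Delta(\eta)=\infty$ for all $\eta>0$.

After $t$ steps, a large sphere of initial states has been wrapped $d^t$ times around the origin, and its radius is still at least $\alpha^t$ times the original one. No continuous choice of inputs can unwrap it.

**Example V.2 (ctd.).** Example II.1 satisfies (2) with $r_0=2$ and $\alpha=2/5$, and has $d=3$. Hence $\mu=6/5$, and no controller makes it uniformly contractive. Along a path of initial states, the gain $K$ offsets the rotation of $x^3$ by turning $u$. Along a full circle, however, $u$ does not return to its initial value. □

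In this example $\partial_uf$ is unbounded, and one might suspect that this causes the failure. The main result of this section shows otherwise.

**Theorem V.3 (A control contraction metric is not sufficient).** For every $\varepsilon\in(0,1)$ and $\nu>0$, there is a smooth, globally Lipschitz $f:\mathbb R^3\times\mathbb R^2\to\mathbb R^3$ such that:

(i) $|f(x,u)|\le\varepsilon|x|$ for all $(x,u)$;

(ii) condition (1) holds with rate $\varepsilon$ and a smooth, bounded gain $K(x)$;

(iii) every closed loop has $\Delta(\eta)=\infty$ for all $\eta>0$;

(iv) there is $c_0>0$ such that every closed loop has $\Gamma(R)\ge c_0R^\nu$ for all $R\ge3$.

For $f$ to be Lipschitz, the input may rotate a state of size $r$ only at a rate of order $1/r$. The obvious angle $u/r$ makes $\partial_xf$ unbounded in $u$. We instead let two inputs take turns as $r$ grows. While one supplies the rotation, the other is switched off and on again at a lower rate. The switching uses the fact that a double rotation is a contractible loop in $SO(3)$, known as Dirac's belt trick.

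**Corollary V.4.** Let $f$ be as in Theorem V.3, with $\varepsilon<1/\sqrt2$.

(i) The input-affine, globally Lipschitz system
$$x(t+1)=f(x(t),z(t)),\qquad z(t+1)=u(t)$$
has a state-dependent control contraction metric, uniformly bounded above and below, with a bounded gain. Yet in every closed loop the states $(x,z)$ alone have infinite spread.

(ii) For $x(t+1)=f(x(t),u(t))+v(t)$ with $x(0)=0$, no controller achieves a finite incremental $\ell^p$-gain from $v$ to $(x,u)$, for any $p\in[1,\infty]$.

(iii) Consider a closed loop of $f$ for which each map $a\mapsto w_a(t)$ is globally Lipschitz. There is no quadratic difference form $Q_\Phi(w)(t)=w_{[t,t+L]}^\top\Phi\, w_{[t,t+L]}$, with $\Phi\succeq0$ and any $L$, such that
$$Q_\Phi(w_a-w_b)(t+1)-Q_\Phi(w_a-w_b)(t)\le-|w_a(t)-w_b(t)|^2$$
for all $a,b,t$.

### B. Sufficiency of polynomial overshoot

Within $\mathcal S_{\rm Lip}$, polynomial growth of the overshoot is the worst that can be forced.

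**Theorem V.5.** Let $\mathcal B\in\mathcal S_{\rm Lip}$ be differentially stabilizable, and let $\bar w=(\bar x,\bar u)\in\mathcal E$. There are $T\ge1$ and a globally Lipschitz map $\kappa:\mathbb R^n\to\mathbb R^{Tm}$ such that the periodic state feedback
$$u_{[jT,\,jT+T-1]}=\kappa(x(jT)),\qquad j\in\mathbb Z_+,$$
gives, for some $C,\nu>0$ and $\lambda\in(0,1)$, and for all $a,b,t$,
$$|w_a(t)-\bar w|\le C\lambda^t|a-\bar x|,$$
$$|w_a(t)-w_b(t)|\le C(1+|a|+|b|)^{\nu}\lambda^t|a-b|.$$

A single controller therefore achieves uniform contraction on each bounded set of initial states, at a common rate. By Theorem V.3, the polynomial factor cannot be removed. Nor can its degree be bounded in terms of the dimensions and the rate in (1).

## VI. Conclusion

For smooth discrete-time systems, uniformly exponentially stabilizable linearizations force an equilibrium to exist. For globally Lipschitz, detectable systems, they also allow every equilibrium to be stabilized by a regular controller. These parts of the affine theory survive. Global uniform contraction does not, whatever the controller. For globally Lipschitz systems under state feedback, it is replaced by contraction with polynomial overshoot.

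We have not settled whether a similar obstruction occurs in continuous time or for controllable Lipschitz systems. We also do not know whether the controller can always be chosen finite-dimensional, continuous and time-invariant at once.

## Appendix: Proofs

Fix a horizon $N\ge1$. A point $z=(a,U)\in\mathbb R^n\times\mathbb R^{Nm}$ specifies an initial state and $N$ inputs. For $t<N$, let $F_t(z)$ be the resulting value of $w(t)$. Let $F(z)=F_N(z)$ be the resulting state $x(N)$.

***Proof of Lemma III.1.*** (ii) ⇒ (i). Let $w^s$ be the trajectory provided by (ii) for the initial state $x(0)+s\xi$. The quotients $(w^s(t)-w(t))/s$ are bounded by $M\rho^t|\xi|$. By a diagonal argument, they converge for every $t$ along some sequence $s\to0$. The limit lies in $T_w\mathcal B$ and satisfies the same bound.

(i) ⇒ (ii). Put $M'=2\sqrt n\,M$. We first find, for every $N$, a smooth field of matrices $H(z)\in\mathbb R^{(n+Nm)\times n}$ with top block $I_n$ and
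$$\|DF_t(z)H(z)\|\le M'\rho^t,\qquad 0\le t\le N.\tag{3}$$
Given $z$, extend it to a trajectory and apply (i) to the $n$ standard basis vectors. This gives a matrix satisfying (3) at $z$ with $M'/2$ in place of $M'$. The same matrix satisfies (3) near $z$. The conditions on $H$ are convex, so a partition of unity gives the field. It is bounded, because each input block of $H$ is a block of some $DF_tH$.

For $b\in\mathbb R^n$, solve $\dot z=H(z)(b-a)$ on $[0,1]$ with $z(0)=(a,U)$. The solution exists because $H$ is smooth and bounded. Its endpoint has the form $(b,U')$ and depends smoothly on $b$. By (3),
$$|F_t(b,U')-F_t(a,U)|\le M'\rho^t|b-a|,\qquad0\le t\le N.\tag{4}$$
Apply this to the first $N$ steps of $w$ and let $N\to\infty$. Since $M'$ is independent of $N$, a diagonal subsequence converges to the required trajectory. ∎

***Proof of Theorem III.2.*** We use Smith's theorem in the following form. *If a finite group of order $p^k$, with $p$ prime, acts smoothly on a finite-dimensional manifold with the mod $p$ homology of a point, then its fixed set has the mod $p$ homology of a point.* See [15, Sec. VII.10] for finite-dimensional complexes, and [16] for the equivariant triangulation that reduces smooth actions to that case.

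Given $p$, choose $N=p^k$ with $M'\rho^N\le1/2$. Define
$$G(a,U)=a-F(a,U),\qquad \mathcal P=G^{-1}(0).$$
By (3), we have $DG\,H=I-DF\,H$ with $\|DF\,H\|\le1/2$. Hence
$$S=H(I-DF\,H)^{-1}$$
is a smooth, bounded right inverse of $DG$. In particular, $G$ is a submersion and $\mathcal P$ is a submanifold.

We now use a standard lifting argument (cf. [17]). For $z_0\in\mathbb R^{n+Nm}$, solve $\dot z=-S(z)G(z_0)$ on $[0,1]$ with $z(0)=z_0$. Then $G(z(s))=(1-s)G(z_0)$, so $z(1)\in\mathcal P$. The solution depends continuously on $z_0$ and is constant when $z_0\in\mathcal P$. Thus $\mathcal P$ is a deformation retract of $\mathbb R^{n+Nm}$, and so is nonempty and contractible.

The points of $\mathcal P$ correspond to the $N$-periodic trajectories. The shift
$$\sigma(a,u_0,\dots,u_{N-1})=(f(a,u_0),u_1,\dots,u_{N-1},u_0)$$
maps $\mathcal P$ smoothly to itself and satisfies $\sigma^N=\mathrm{id}$ there. It therefore defines an action of $\mathbb Z/p^k$. A point is fixed exactly when all $u_i$ coincide and $f(a,u_0)=a$, so the fixed set is homeomorphic to $\mathcal E$. By Smith's theorem, $\mathcal E$ has the mod $p$ homology of a point. In particular, it is nonempty and connected.

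At an equilibrium, the constant pair $(\partial_xf,\partial_uf)$ is stabilizable. By the Hautus test, $[\,I-\partial_xf\ \ -\partial_uf\,]$ has rank $n$. Hence $\mathcal E$ is a regular level set of dimension $m$. ∎

***Proof of Theorem IV.1.*** Let $\ell\ge1$ be a Lipschitz constant of $f$.

(ii) ⇒ (i). Given $\bar w$ and $a$, let $w\in\mathcal B\Vert\mathcal C$ have $x(0)=a$ and $u=\bar u$ on $[0,L-1]$. Then
$$|w(t)-\bar w(t)|\le CL\ell^L\lambda^t|a-\bar x(0)|.\tag{5}$$
This proves incremental stabilizability, and Lemma III.1 applies. Taking $a=\bar x(0)$ also shows that $\bar w\in\mathcal B\Vert\mathcal C$.

Now let $w'\in\mathcal B$ have the same control variables as $\bar w$ on $[0,t-1]$, and take $a=x'(0)$. Since $\bar c$ satisfies the controller equations, induction gives $w=w'$ on $[0,t-1]$. Thus $x(t)=x'(t)$, and (5) proves detectability.

(i) ⇒ (ii). Choose $M,\rho$ valid for both incremental stabilizability and detectability. Set $\gamma=M/(1-\rho)$ and $\theta=1-1/\gamma$. Define
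$$V_t(a)=\min\Big\{\sum_{k\ge0}|w(k)-\bar w(t+k)|:\ w\in\mathcal B,\ x(0)=a\Big\}.$$
Incremental stabilizability shows that $V_t$ is $\gamma$-Lipschitz and that
$$|a-\bar x(t)|\le V_t(a)\le\gamma|a-\bar x(t)|.$$
The minimum is attained, by a diagonal argument and Fatou's lemma. Let $g_t(a)$ be the first input of a minimizer. Then
$$V_{t+1}(f(a,g_t(a)))\le V_t(a)-|a-\bar x(t)|\le\theta V_t(a),\qquad |g_t(a)-\bar u(t)|\le V_t(a).$$

At time $t\ge L$, consider the states at time $t-L$ that are consistent with $c_{[t-L,t-1]}$. They form a closed set, which contains $x(t-L)$. Choose one nearest to $\bar x(t-L)$, propagate it with the recorded inputs to obtain $\hat x(t)$, and apply $u(t)=g_t(\hat x(t))$. On inconsistent windows, define $\kappa_t$ arbitrarily.

Write $v(t)=V_t(x(t))$. The chosen state is within $2|x(t-L)-\bar x(t-L)|$ of $x(t-L)$. Detectability therefore gives
$$|\hat x(t)-x(t)|\le2M\rho^Lv(t-L).$$
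For $t\ge L$ it follows that
$$v(t+1)\le\theta V_t(\hat x(t))+\gamma\ell|\hat x(t)-x(t)|\le\theta v(t)+\theta' v(t-L),$$
where $\theta'=2\gamma(1+\ell)M\rho^L$.

Choose $L$ with $\theta+\theta'<1$, and then $\lambda\in(0,1)$ with $\theta\lambda^{-1}+\theta'\lambda^{-L-1}\le1$. By induction,
$$v(t)\le\lambda^{t-L}\max_{k\le L}v(k)\le\gamma\ell\lambda^{t-L}|(w-\bar w)_{[0,L-1]}|.$$
We have $|x(t)-\bar x(t)|\le v(t)$ and, for $t\ge L$, $|u(t)-\bar u(t)|\le v(t)+\gamma|\hat x(t)-x(t)|$. This proves (ii), with constants independent of $\bar w$.

Finally, a constant $\bar w$ exists by Theorem III.2. For constant $\bar w$, all the choices above can be made independently of $t$. ∎

***Proof of Theorem V.1.*** We use the classical bound
$$|\deg g|\le(\operatorname{Lip}g)^{n-1}\tag{6}$$
for Lipschitz maps $g:S^{n-1}\to S^{n-1}$. It holds because the degree is the average of the Jacobian (cf. [18]).

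Fix $t$ and $r$ with $\alpha^tr\ge r_0$. Suppose that $u_a(0),\dots,u_a(t-1)$ depend continuously on $a$ on the sphere $|a|=r$. By (2), we have $|x_a(k)|\ge\alpha^kr\ge r_0$ for $k\le t$. For $k<t$, the homotopy $f(x_a(k),s\,u_a(k))$, $s\in[0,1]$, avoids the origin. Each step therefore multiplies the degree by $d$, so the map
$$g_r(\theta)=\frac{x_{r\theta}(t)}{|x_{r\theta}(t)|}$$
has degree $d^t$. Projection onto the ball of radius $\alpha^tr$ is nonexpansive, which gives
$$|g_r(\theta)-g_r(\theta')|\le\frac{|x_{r\theta}(t)-x_{r\theta'}(t)|}{\alpha^tr}.\tag{7}$$

(i) We may assume that $\Gamma(R)<\infty$. The inputs are then continuous for $|a|\le R$. Take $r=R$ and $t=\lfloor\ln(R/r_0)/\ln(1/\alpha)\rfloor$. By (7), $\operatorname{Lip}g_R\le\Gamma(R)\alpha^{-t}$. Then (6) gives $\Gamma(R)\ge\mu^t$, which proves the claim.

(ii) and (iii). In either case, failure of the claim gives a closed loop with $\Delta:=\Delta(\eta)<\infty$ for some $\eta>0$. Subdividing the segment from $a$ to $b$ yields
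$$|x_a(t)-x_b(t)|\le(\Delta/\eta)|a-b|+\Delta.\tag{8}$$

Fix $t$. In case (ii), the inputs are continuous in $a$ by uniform contraction. In case (iii), take a locally finite continuous partition of unity $(\pi_i)$ subordinate to balls of radius $\eta$ with centers $a_i$. Replace $u_a(k)$ by $\sum_i\pi_i(a)u_{a_i}(k)$. The new inputs are continuous in $a$ and lie within $\Delta$ of the old ones. As $f$ is Lipschitz, the change in $x_a(t)$ is bounded independently of $a$. Thus (8) persists with a larger additive constant.

In both cases we obtain, for all large $r$, continuous maps $g_r$ of degree $d^t$ with
$$|g_r(\theta)-g_r(\theta')|\le(\Delta/\eta)\alpha^{-t}|\theta-\theta'|+C_t/r,$$
where $C_t$ is independent of $r$. Choose a sequence $r\to\infty$ along which $g_r$ converges on a countable dense set. By this inequality, the convergence is uniform on the sphere and the limit is $(\Delta/\eta)\alpha^{-t}$-Lipschitz. Uniform limits preserve the degree, so (6) gives $\Delta\ge\eta\mu^t$. Since $t$ is arbitrary and $\mu>1$, this is a contradiction. ∎

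***Proof of Theorem V.3.*** Put $\alpha=\varepsilon/18$ and choose an integer $d\ge\alpha^{-2(\nu+1)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/5]$, equals $1$ on $[4/5,\infty)$, and satisfies $0\le\chi'\le2$.

*Step 1: a map of degree $d$.* Write
$$\omega(\vartheta,\varphi)=(\sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi,\ \cos\vartheta),\qquad \Theta(\vartheta)=\pi\chi(\vartheta/\pi).$$
Define $g:S^2\to S^2$ by
$$g(\omega(\vartheta,\varphi))=\omega(\Theta(\vartheta),\,d\cdot\varphi).$$
This map is constant near each pole, hence smooth. It has degree $d$.

*Step 2: the rotations.* Let $X(\phi)$ and $Z(\phi)$ be the rotations through $\phi$ about the first and third axes. Set
$$W(\tau,\phi)=Z(\phi/2)\,X(\pi\tau)\,Z(-\phi/2)\,X(-\pi\tau).$$
Since $X(\pi)Z(-\phi/2)X(-\pi)=Z(\phi/2)$, we have, for all real $\phi$,
$$W(0,\phi)=I,\quad W(1,\phi)=Z(\phi),\quad\|\partial_\tau W\|\le2\pi,\quad\|\partial_\phi W\|\le1.$$

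For $k\in\mathbb Z_+$, let $\phi_k=e^{-2k}u_1$ if $k$ is even, and $\phi_k=e^{-2k}u_2$ if $k$ is odd. For $s\ge0$, define
$$\Omega(s,u)=\begin{cases}W(\chi(s-2k),\phi_{k+1})\,Z(\phi_k),&2k\le s\le2k+1,\\ W(1-\chi(s-2k-1),\phi_k)\,Z(\phi_{k+1}),&2k+1\le s\le2k+2.\end{cases}$$
Within distance $1/5$ of $s=2k$, this equals $Z(\phi_k)$. Within distance $1/5$ of $s=2k+1$, it equals $Z(\phi_k+\phi_{k+1})$. Hence $\Omega$ is smooth. Each input occurs in only one of the two factors, so
$$\|\partial_s\Omega\|\le4\pi,\qquad\|\partial_{u_i}\Omega\|\le e^{2-s}.\tag{9}$$

*Step 3: the system.* With $r=|x|$ and $s=\ln r$, define
$$f(x,u)=\alpha r\chi(s)\,\Omega(s,u)\,g(x/r)\quad\text{for }r\ge1,$$
and $f=0$ for $r\le1$. This map is smooth and satisfies (i). The derivative of $r\chi(\ln r)$ lies in $[0,3]$, so (9) gives
$$\|\partial_xf\|\le\alpha(3+4\pi+\max\|Dg\|),\qquad|\partial_{u_i}f|\le\alpha e^2.$$
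Thus $f$ is globally Lipschitz.

*Step 4: the gain.* For $j\in\mathbb Z_+$, consider the shell on which $s>0$ and $|s-2j|<6/5$. By Step 2, on this shell
$$\Omega=P_j(s,u)Z(\phi_j),$$
where the rotation $P_j$ does not depend on the input appearing in $\phi_j$, and $\|\partial_sP_j\|\le4\pi$. Therefore
$$f(x,u)=\alpha r\chi(s)\,P_j(s,u)\,\omega(\Theta(\vartheta),\,d\cdot\varphi+\phi_j),\tag{10}$$
where $(r,\vartheta,\varphi)$ are the spherical coordinates of $x$.

Choose a smooth $\zeta(\vartheta)\in[0,1]$ that equals $1$ on $[\pi/5,4\pi/5]$ and vanishes outside $[\pi/10,9\pi/10]$. Define $\delta u=K_j(x)\delta x$ by varying only the input in $\phi_j$, so that
$$\delta\phi_j=-d\,\zeta(\vartheta)\,\delta\varphi.$$
This gain is smooth and independent of $u$. Since $|\delta\varphi|\le|\delta x|/(r\sin\vartheta)$ and $e^{2j}\le e^2r$ on the shell,
$$\|K_j\|\le de^2/\sin(\pi/10).$$

Where $\zeta=1$, the variation of the azimuth in (10) is zero. Where $\zeta\ne1$, we have $\sin\Theta=0$, so the azimuth has no effect. Moreover, $P_j$ varies only through $s$. Hence, for every $u$,
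$$|\delta f|\le3\alpha|\delta r|+4\pi\alpha|\delta r|+2\alpha r|\delta\vartheta|\le18\alpha|\delta x|.$$
By continuity, the final bound also holds on the polar axis. Thus $K_j$ satisfies (1) on its shell.

On the ball $r<e^{1/5}$ we have $f=0$, so the zero gain satisfies (1). This ball and the shells form an open cover of $\mathbb R^3$. Since (1) is convex in the gain, a smooth partition of unity yields (ii).

*Step 5: the obstruction.* For $r\ge3$ we have $|f(x,u)|=\alpha r$. Also $\Omega(s,0)=I$. Hence Theorem V.1 applies with $r_0=3$, degree $d$, and
$$\mu=\alpha\sqrt d\ge\alpha^{-\nu}>1.$$
It gives (iii) and (iv). ∎

***Proof of Corollary V.4.*** (i) Let $\ell\ge1$ bound $\|\partial_uf\|$, and let a superscript $+$ denote the next value. Consider
$$V=|\delta x|^2+(\ell/\varepsilon)^2|\delta z-K(x)\delta x|^2.$$
This metric is uniformly bounded above and below because $K$ is bounded. The differential feedback $\delta u=K(x^+)\delta x^+$ has bounded gain and gives
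$$V^+=|\delta x^+|^2\le\big(\varepsilon|\delta x|+\ell|\delta z-K(x)\delta x|\big)^2\le2\varepsilon^2V.$$
In any closed loop, the state trajectories $(x,z)$ starting from $(a,0)$ form a closed loop of $f$. Their spread is infinite by Theorem V.3.

(ii) Apply $v(0)=a$ and $v(t)=0$ for $t\ge1$. Since $f(0,u)=0$, we get $x(1)=a$. The responses from time $1$ onward therefore form a closed loop of $f$. A finite incremental gain $\gamma$ would give $\Delta(\eta)\le\gamma\eta$, contrary to Theorem V.3.

(iii) Summing the inequality gives
$$|w_a(t)-w_b(t)|^2\le Q_\Phi(w_a-w_b)(0)\le C|a-b|^2,$$
with $C$ independent of $a,b,t$. The spread would again be finite. ∎

***Proof of Theorem V.5.*** Translate $\bar w$ to the origin and choose $N$ with $M'\rho^N\le1/2$. Applying (4) to the zero trajectory gives a smooth map $S:\mathbb R^n\to\mathbb R^{Nm}$ and a constant $C_0$ with
$$|S(a)|\le C_0|a|,\qquad|F(a,S(a))|\le|a|/2.$$
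The map $S$ need not be globally Lipschitz. We replace it by rescaled copies of finitely many of its pieces.

Since $F$ is Lipschitz and $F(0)=0$, there is $\Lambda\ge1$ with $|F(a,U)|\le\Lambda|a|$ whenever $|U|\le C_0|a|$. Choose an integer $J$ with $\Lambda2^{1-J}\le1/4$. Put $\epsilon=1/(16\Lambda)$ and $D=6\Lambda$.

*Step 1: one law for each scale.* The maps $F^{(k)}(z)=2^{-k}F(2^kz)$, $k\in\mathbb Z_+$, vanish at zero and share a Lipschitz constant. By the Arzelà–Ascoli theorem, they form a totally bounded family on the set $\{|a|\le D,\ |U|\le C_0D\}$. Hence there is a map $k\mapsto i(k)\in\mathbb Z_+$ with finite range and $i(0)=0$ such that $|F^{(k)}-F^{(i(k))}|\le\epsilon$ on this set.

Define
$$S_k(a)=2^{k-i(k)}S(2^{i(k)-k}a).$$
Then $S_0=S$ and $|S_k(a)|\le C_0|a|$. Replacing $F^{(k)}$ by $F^{(i(k))}$ shows that
$$|F(a,S_k(a))|\le|a|/2+\epsilon2^k\quad\text{for }|a|\le D2^k.\tag{11}$$
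On this ball, the Lipschitz constant of $S_k$ equals that of $S$ on the ball of radius $D2^{i(k)}$. It is therefore at most some $L_S$ independent of $k$.

*Step 2: joining the scales.* For $2^k\le|a|\le2^{k+1}$ with $k\ge0$, let
$$\tau=J(2^{-k}|a|-1),\qquad\theta_j=\min\{1,\max\{0,\tau-j\}\}.$$
Starting from $a_0=a$, define for $0\le j<J$
$$U_j=(1-\theta_j)S_k(a_j)+\theta_jS_{k+1}(a_j),\qquad a_{j+1}=F(a_j,U_j).$$
For $|a|\le1$, use $U_j=S(a_j)$ instead. These definitions agree on the spheres $|a|=2^k$. Set $T=JN$, $\kappa(a)=(U_0,\dots,U_{J-1})$ and $P(a)=a_J$.

On a shell $2^k\le|a|\le2^{k+1}$, at most one $\theta_j$ lies strictly between $0$ and $1$. For that index, $|a_{j+1}|\le\Lambda|a_j|$. For every other index, (11) gives
$$|a_{j+1}|\le|a_j|/2+2\epsilon|a|,$$
provided that $|a_j|\le D2^k$. By induction, $|a_j|\le(2^{-j}+4\epsilon)|a|$ up to the exceptional index, and for all $j\le J$,
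$$|a_j|\le\Lambda(2^{1-j}+4\epsilon)|a|\le3\Lambda|a|\le D2^k.$$
In particular, $|P(a)|\le|a|/2$. This bound also holds on the unit ball.

For $a,a'$ in the same shell, we have $|\theta_j-\theta_j'|\le J2^{-k}|a-a'|$. Consequently,
$$|U_j-U_j'|\le L_S|a_j-a_j'|+2JC_0D|a-a'|.$$
By induction on $j$, the maps $\kappa$ and $P$ are Lipschitz on each shell, with constants independent of $k$. On the unit ball they are Lipschitz by smoothness. Splitting a segment at the shell boundaries shows that both are globally Lipschitz.

*Step 3: contraction.* The map $P$ is smooth near zero, and $\|DP(0)\|\le1/2$. It is therefore $3/4$-Lipschitz on a ball of some radius $r_1\le1$ about zero, and this ball is invariant. Let $L_P>1$ be a global Lipschitz constant of $P$.

The orbits of $a$ and $b$ under $P$ lie in this ball after
$$j_0=\lceil\log_2((1+|a|+|b|)/r_1)\rceil$$
steps. Hence, for all $j$,
$$|P^j(a)-P^j(b)|\le(4L_P/3)^{j_0}(3/4)^j|a-b|.$$
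The first factor is at most a constant times $(1+|a|+|b|)^\nu$, with $\nu=\log_2(4L_P/3)$.

Within each period, $w(t)$ is a globally Lipschitz function of $x(jT)=P^j(a)$ that vanishes at zero. Together with $|P^j(a)|\le2^{-j}|a|$, this proves both estimates with $\lambda=(3/4)^{1/T}$. ∎
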